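# Permutation Tests and Nonlinear Causal Discovery Are Differentially Private without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for differentially private causal discovery inject noise into their independence tests. For nonlinear numerical data, these tests are commonly calibrated by random permutations. We prove that the permutations can supply the privacy themselves. Take the regression-based conditional independence test (RCIT) built from kernel ridge regression, HSIC with median bandwidths, and $k$ permutations, and put one deterministic cap on its score. On $n$ records, a causal discovery algorithm that uses this test at level $\alpha$ and makes at most $R$ rejections is then $(\epsilon,\delta)$-differentially private with $\epsilon=\tilde O(\sqrt{R\alpha k/n})$. The guarantee covers all datasets, while on typical data the output is identical to that of the ordinary, uncapped algorithm. At a fixed level, the rate is tight up to logarithmic factors. The proof rests on a new hazard-rate inequality for arbitrary suprema of linear permutation statistics, which involves neither the dimension nor a lower bound on the variances.

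## Introduction

Constraint-based causal discovery, such as the PC algorithm (Spirtes, Glymour, and Scheines 2000), builds a graph from the outcomes of conditional independence (CI) tests. A common test for nonlinear numerical data is RCIT (Zhang et al. 2017). It regresses two variables on the controlling set, scores the residuals with the Hilbert-Schmidt independence criterion (HSIC) (Gretton et al. 2005), and compares the score with those of randomly permuted residuals.

Several works make such procedures private. (Kusner et al. 2016) perturbs dependence scores of two variables. (Xu, Yuan, and Wu 2017; Wang, Pang, and Song 2020; Bhattacharjee and Tandon 2024) give private versions of PC. (Kalemaj, Kasiviswanathan, and Ramdas 2023) gives private CI tests for continuous controlling variables. For permutation tests the strongest general method we know is that of (Kim and Schrab 2023), which adds Laplace noise to the observed and permuted scores and attains minimax separation rates. All of these inject randomness that the original analysis did not have.

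Our starting point is PCD (Zhang et al. 2023), which is built on RCIT. Its authors identify two obstacles: the p-value appears to have no useful global sensitivity bound, and the kernel bandwidth depends on the data. They therefore scale their noise to the local sensitivity of the p-value, and leave open how to handle tests of large sensitivity. Scaling noise to local sensitivity does not by itself give privacy (Nissim, Raskhodnikova, and Smith 2007). Indeed, with its permutations held fixed, PCD is deterministic when no test is borderline, and a purely private algorithm that is deterministic on one input is constant.

Their local bound is nevertheless the right quantity to study. It is governed by the fraction of permuted scores in a short window around the observed score. If that fraction is small relative to the p-value on every dataset, then the sampling error of the permutations hides any one record. We carry out this argument, with the following contributions:

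- We bound the hazard rate of any supremum of linear permutation statistics at the optimal scale $n^{-1/2}$ (Theorem 2).
- We show that, after a deterministic cap, the exact p-value of RCIT (truncated at $1/2$) has *global* sensitivity $\tilde O(n^{-1/2})$ (Theorems 1 and 3). The median bandwidth helps here, since it forces the permutation distribution to be spread out.
- We prove that causal discovery with this test is private with no added noise (Theorem 4 and Corollary 1). The result extends to permutation tests based on any bounded function class (Corollary 2).
- We show that the cap typically leaves the output unchanged, that it cannot be dropped, and that the privacy rate is tight up to logarithms (Theorems 5 and 6).

Privacy from built-in randomness is known for random projections (Blocki et al. 2012), posterior sampling (Wang, Fienberg, and Smola 2015) and counting sketches (Smith, Song, and Thakurta 2020). We know of no such result for permutation tests. Our cap is a deterministic relative of propose-test-release (Dwork and Lei 2009), and our accounting over many tests follows the target-charging idea of (Cohen and Lyu 2023).

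Theorem 2 builds on Stein's concentration-inequality method (Ho and Chen 1978). Related anti-concentration bounds treat one linear permutation statistic (Bolthausen 1984), Gaussian maxima with variances bounded below (Chernozhukov, Chetverikov, and Kato 2015), or polytopes on the cube, with a dependence on the number of facets (O'Donnell, Servedio, and Tan 2019). For privacy we need infinite-dimensional scores and a bound *relative* to the tail probability, so we argue directly on the symmetric group.

## Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $L(p)=\log(e/p)$.

### Differential Privacy

Datasets of $n$ records are neighbors, written $D\simeq D'$, if one record is replaced.

**Definition 1** (Dwork et al. 2006). *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all $D\simeq D'$ and all events $O$,*
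$$\mathbb P[\mathcal M(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in O]+\delta .$$

The two output laws are then within $\epsilon+\delta$ in total variation.

### Permutation Testing

A score assigns a number $T_D(\pi)\ge0$ to each permutation $\pi$ of $\{1,\dots,n\}$. The observed score is $T_D(\mathrm{id})$. A *cap* is a deterministic function $\Gamma(D)$. With $\pi$ uniform, put
$$\tau(D)=\min\{T_D(\mathrm{id}),\Gamma(D)\},\qquad p(D)=\mathbb P[T_D(\pi)\ge\tau(D)].$$
We call $p(D)$ the exact p-value.

**Definition 2** (Capped permutation test). *Draw independent uniform permutations $\pi_1,\dots,\pi_k$ and keep them secret. Let $N=\#\{j:T_D(\pi_j)\ge\tau(D)\}$. If $(1+N)/(1+k)\le\alpha$, reject and report this value. Otherwise report $\bot$.*

We assume $\alpha\le1/4$ and $r:=\lfloor\alpha(k+1)\rfloor\ge1$. Thus $N\sim\mathrm{Bin}(k,p(D))$, and the test rejects when $N<r$. The *ordinary* test is the case $\Gamma=\infty$. A cap can only increase $N$, so it never increases the Type I error.

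### Regression-Based CI Testing

Let the variables take values in $[-1,1]$. To test $X\perp\!\!\!\perp Y\mid\mathbf Z$, RCIT fits $X$ by kernel ridge regression (KRR), minimizing
$$\frac\lambda2\|w\|^2+\frac1n\sum_i\big(\langle w,\Phi(\mathbf Z_i)\rangle-X_i\big)^2 ,$$
and fits $Y$ likewise. The feature map $\Phi$ is fixed, $\|\Phi\|\le1$ and $0<\lambda\le1$. Call the residuals $u_i$ and $v_i$.

Replacing one record moves every other residual by at most $\rho/n$, where $\rho=10\lambda^{-3/2}$. This is the usual stability bound (Bousquet and Elisseeff 2002; Kusner et al. 2016): the objective is $\lambda$-strongly convex, and each loss is $5\lambda^{-1/2}$-Lipschitz on the ball of radius $\sqrt{2/\lambda}$ that contains the minimizers. If $\mathbf Z=\emptyset$, we use the raw values and $\rho=0$.

Let $d_1\le\dots\le d_{\binom n2}$ be the pairwise distances of the $u_i$, and let $j_0=\lceil\binom n2/2\rceil$. The median bandwidth is $h=d_{j_0}$. Let $\phi$ be the feature map of the kernel $\exp(-(u-u')^2/2h^2)$, and write $\phi_i=\phi(u_i)$, with average $\bar\phi$. Define $\psi$, $\psi_i$ and $\bar\psi$ from the $v_i$ in the same way. The RCIT score is
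$$T_D(\pi)=\tfrac12\|H(\pi)\|,\qquad H(\pi)=\sum_i(\phi_i-\bar\phi)\otimes(\psi_{\pi(i)}-\bar\psi).\tag{1}$$
It equals $\frac{n-1}2$ times the square root of the empirical HSIC, so it gives the same ordinary test. If a median is zero, we set $T_D=0$.

### Two Known Inequalities

Let $\pi^*$ be obtained from $\pi$ by swapping the values at two independent uniform positions. The first fact follows, by Herbst's argument, from the modified log-Sobolev and Poincaré inequalities for random transpositions (Gao and Quastel 2003; Bobkov and Tetali 2006).

**Fact 1.** *Suppose $n\,\mathbb E[(Z(\pi)-Z(\pi^*))_+^2\mid\pi]\le v$ for every $\pi$. Then $\mathrm{Var}\,Z\le Cv$. If also $\mathbb P[Z\le m]\ge1/4$, then $\mathbb P[Z\ge m+s]\le Ce^{-cs^2/v}$ for all $s\ge0$.*

The second combines the invariance principle of (Mossel, O'Donnell, and Oleszkiewicz 2010) with the inequality of (Carbery and Wright 2001).

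**Fact 2.** *Let $Q$ be a multilinear polynomial of degree at most two in independent uniform signs, with variance $v>0$. Suppose that, for each sign, the squared coefficients of the monomials containing it sum to at most $\gamma v$. Then $Q$ falls in any given interval of length $\eta\sqrt v$ with probability at most $C(\sqrt\eta+\gamma^c)$.*

The constants in both facts are absolute.

## Sensitivity Analysis of Permutation Tests

We first isolate the properties of a score that matter and verify them for RCIT. We then pass from the score to the p-value.

Call $T$ a *supremum score* if
$$T(\pi)=\max_{a\in\mathcal A}S_a(\pi),\qquad S_a(\pi)=\sum_i a_{i\pi(i)},$$
where $\mathcal A$ is a compact set of $n\times n$ matrices that contains $0$, and each $a\in\mathcal A$ has entries in $[-1,1]$ and zero row and column sums.

**Definition 3** (Regular test). *Let $\Delta\ge1$ and $0<\sigma\le1$. A capped test is $(\Delta,\sigma)$-regular if $|\Gamma(D)-\Gamma(D')|\le\Delta$ for all $D\simeq D'$, and the following hold whenever $\Gamma(D)>0$:*

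*(a) $T_D$ is a supremum score.*

*(b) Some $m\in[0,\sqrt n/\sigma]$ satisfies $\mathbb P[T_D\le m]\ge1/4$ and $\mathbb P[T_D\ge m+\sigma\sqrt n]\ge1/2$.*

*(c) $|T_{D'}(\pi)-T_D(\pi)|\le\Delta(1+T_D(\pi)/\sqrt n)$ for all $\pi$ and all $D'\simeq D$.*

### Bound Sensitivity of the RCIT Score

The cap for RCIT measures how firmly the two medians are determined. Put $d_j=0$ for $j<1$ and $d_j=\infty$ for $j>\binom n2$. For integers $s\ge0$, let
$$I_s=[l_s,l_s']=\big[d_{j_0-sn}-2\rho s/n,\ \ d_{j_0+sn}+2\rho s/n\big].$$
With $\xi=(\log n)/\sqrt n$, define the *margin* of $(u_i)$ as the largest $s$ such that
$$l_s>\rho/\log n\qquad\text{and}\qquad l_s'\le(1+\xi)\,l_s ,\tag{2}$$
or as $0$ if there is none. Let $\Gamma(D)$ be the smaller of the margins of $(u_i)$ and $(v_i)$. It is computed by sorting the pairwise distances.

**Theorem 1.** *There are absolute constants $C,\sigma,n_0$ such that, for $n\ge n_0$, RCIT with this cap is $(C\log^2n,\sigma)$-regular.*

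*Proof.* **The cap.** Replacing a record changes fewer than $n$ distances arbitrarily and the others by at most $2\rho/n$. Hence $I_{s-1}(D')\subseteq I_s(D)$ for $s\ge1$. Condition (2) passes to subintervals, so $\Gamma$ changes by at most one.

From now on let $\Gamma(D)\ge1$. Both bandwidths of $D$ exceed $\rho/\log n$. The bandwidths of any neighbor lie in the corresponding intervals $I_1(D)$, so they are within a factor $1+\xi$ of those of $D$.

**Property (a).** The kernel is nonnegative, so the centered features have norm at most $\sqrt2$. Take $a_{ij}=\frac12\langle w,(\phi_i-\bar\phi)\otimes(\psi_j-\bar\psi)\rangle$ with $\|w\|\le1$.

**Property (c).** First change the residuals while keeping the bandwidths of $D$. The map $\phi$ is $1/h$-Lipschitz, so the $\phi_i$ move by at most $2+\rho/h\le2+\log n$ in total. The same holds for the $\psi_i$. Since $H=\sum_i\phi_i\otimes\psi_{\pi(i)}-n\bar\phi\otimes\bar\psi$, the score changes by at most $C\log n$.

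Next change the bandwidths from $(h_1,h_2)$ to $(h_1',h_2')$, and call the two scores $T$ and $T'$. The Fourier representation of the Gaussian kernel gives
$$4T^2=\mathbb E|F(\omega_1,\omega_2)|^2,\qquad \omega_j\sim\mathcal N(0,h_j^{-2})\text{ independent}.$$
Here $F$ is the sum in Equ. (1) with the features replaced by complex exponentials of frequencies $\omega_1,\omega_2$. It does not depend on the bandwidths, and $|F|\le n$ by Cauchy-Schwarz. On the region $\max_j|h_j\omega_j|\le4\sqrt{\log n}$, the new Gaussian density is at most $1+C\xi\log n$ times the old one. The complement has new mass at most $4/n^2$. Therefore $T'\le(1+C\xi\log n)T+1$, and symmetrically. Since $\xi\log n=(\log^2n)/\sqrt n$, property (c) follows.

**Property (b).** This part uses only that both medians are positive. The variance formula for permutation sums gives
$$\mathbb E\|H\|^2=\frac1{n-1}\sum_i\|\phi_i-\bar\phi\|^2\sum_j\|\psi_j-\bar\psi\|^2\le2n .$$
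So the lower quartile $m$ of $T_D$ is at most $\sqrt n$. It suffices to show that $\mathbb P[m\le T_D\le m+\sigma\sqrt n]\le1/4$.

At least half of the distances are at most $h$, so some interval of length $2h$ contains at least $n/2$ of the $u_i$. Hence at least $n/16$ of them lie within $h/8$ of some point $u_0$. Call those indices *near*. Fewer than half of the distances are below $h$, so for large $n$ at least $n/4$ of the $u_i$ are at distance at least $h/2$ from $u_0$. Call those indices *far*. If $i$ is near and $i'$ is far, then
$$\langle\phi_i-\phi_{i'},\phi(u_0)\rangle\ge e^{-1/128}-e^{-1/8}>0.1 .$$
Define $v_0$, and near and far indices for $(v_i)$, in the same way.

Fix $\lceil n/16\rceil$ disjoint near-far pairs $(i_j,i_j')$ for $(u_i)$. Generate a uniform $\pi$ by drawing a uniform $\pi_0$ and then swapping its values on each pair according to an independent sign $\varepsilon_j$. Then
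$$H(\pi)=H_0+\sum_j\varepsilon_jw_j,\qquad w_j=\tfrac12(\phi_{i_j}-\phi_{i_j'})\otimes(\psi_{\pi_0(i_j)}-\psi_{\pi_0(i_j')}),$$
where $H_0=\mathbb E[H\mid\pi_0]$. Let $\mathcal J$ be the set of $j$ for which $(\pi_0(i_j),\pi_0(i'_j))$ is a near-far pair for $(v_i)$. Its size has mean at least $n/1024$, and variance $O(n)$ by Fact 1. So with probability at least $0.9$ we have $|\mathcal J|\ge cn$ and $\|H_0\|^2\le40n$. Fix such a $\pi_0$.

For $j\in\mathcal J$, the inner product of $w_j$ with the unit vector $\phi(u_0)\otimes\psi(v_0)$ is at least $1/200$. Thus
$$\sum_{j\ne j'\in\mathcal J}\langle w_j,w_{j'}\rangle=\Big\|\sum_{j\in\mathcal J}w_j\Big\|^2-\sum_{j\in\mathcal J}\|w_j\|^2\ge cn^2 .$$
By Cauchy-Schwarz, $\sum_{j\ne j'}\langle w_j,w_{j'}\rangle^2\ge cn^2$. So the quadratic polynomial $\|H\|^2$ in the signs has variance at least $cn^2$. The squared coefficients involving any one sign sum to at most $C(\|H_0\|^2+n)\le Cn$.

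The event $m\le T_D\le m+\sigma\sqrt n$ confines $\|H\|^2$ to an interval of length $C\sigma n$. By Fact 2 its probability is at most $0.1+C(\sqrt\sigma+n^{-c})$. This is below $1/4$ for small $\sigma$ and large $n$. □

### Bound Hazard Rate of the Permutation Distribution

The next theorem is the main tool. It places no restriction on the size of $\mathcal A$ or on the variances of the $S_a$.

**Theorem 2.** *Let $T$ be a supremum score and $G(t)=\mathbb P[T\ge t]$. Let $0<\sigma\le1$, and suppose $\mathbb P[T\le m]\ge1/4$ for some $m\in[0,\sqrt n/\sigma]$. Then for all $t\ge m+\sigma\sqrt n$ with $G(t)>0$, and all $s\ge0$,*
$$\mathbb P[t\le T\le t+s]\le C\,\frac{1+s}{\sqrt n}\,G(t)\,L(G(t))^{5/2},$$
*where $C$ depends only on $\sigma$.*

Stein's method gives such a bound wherever a small move is likely to raise $T$. The work is to show that the other permutations are rare even within the thin window.

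*Proof.* Constants may depend on $\sigma$. The function $pL(p)^{5/2}$ is increasing up to a constant factor, so it suffices to treat $s=1$ and sum over windows. Write $L=L(G(t))$ and $E=\{t\le T\le t+1\}$. We may assume that $n$ is large and $L\le n^{1/5}$, since otherwise the claim is trivial.

A swap changes $T$ by at most $4$, so Fact 1 gives $G(x)\le Ce^{-cx^2/n}$ for $x\ge0$. Inverting and integrating this bound, we obtain, for every event $O$,
$$t\le C\sqrt{nL},\qquad \mathbb E[T\mathbf 1_O]\le C\sqrt n\;\mathbb P[O]\,L(\mathbb P[O])^{1/2}.\tag{3}$$
Define
$$\mu_a(\pi)=\sum_i|a_{i\pi(i)}|+\frac1n\sum_{i,j}|a_{ij}| .$$
For each $\pi$, fix a matrix $a$ that attains $T(\pi)$, and put $\mu(\pi)=\mu_a(\pi)$.

**Step 1: large $\mu$ forces upward moves.** Choose distinct uniform positions $I,J,K$. Let $\pi'$ take the values $\pi(J),\pi(K),\pi(I)$ at these positions and agree with $\pi$ elsewhere. The pair $(\pi,\pi')$ is exchangeable. Primes will denote evaluation at $\pi'$. Note that $|T'-T|\le6$.

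Fix $\pi$ and its maximizer $a$, and put $b_{ij}=a_{i\pi(j)}$. Then $\sum_ib_{ii}=T$ and
$$T'-T\ \ge\ W:=b_{IJ}+b_{JK}+b_{KI}-b_{II}-b_{JJ}-b_{KK}.$$
The zero row and column sums give $\mathbb EW=-3T/(n-1)$. Hence
$$\mathbb E[T-T'\mid\pi]\le3T/(n-1).\tag{4}$$

Let $\tilde W$ be the same expression with independent uniform indices $i,j,k$. Then $\mathbb E|\tilde W|\le\mathbb E|W|+18/n$, and
$$\mathbb E[\tilde W\mid i]=-b_{ii}-2T/n,\qquad \mathbb E[\tilde W\mid i,j]=b_{ij}-b_{ii}-b_{jj}-T/n .$$
By Jensen's inequality,
$$\mu/n=\mathbb E|b_{ii}|+\mathbb E|b_{ij}|\le4\,\mathbb E|\tilde W|+7T/n .$$
Since $\mathbb E|W|=2\mathbb EW_+-\mathbb EW$, we get $\mu\le8n\,\mathbb EW_++C(T+1)$. So there is a constant $C_1$ such that
$$\mu\ge C_1(T+1)\quad\Longrightarrow\quad\mathbb E[(T'-T)_+^2\mid\pi]\ge\Big(\frac{\mu}{16n}\Big)^2.\tag{5}$$

**Step 2: a localized Stein inequality.** Let $\chi$ be a function of $\pi$ with values in $[0,1]$ such that $|\chi'-\chi|\le\kappa$ always. Put $g(x)=\min\{(x-t)_+,7\}$ and $F=g(T)\chi$. Exchangeability and (4) give
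$$\mathbb E[(T'-T)(F'-F)]=2\,\mathbb E[(T-T')F]\le\frac Cn\,\mathbb E[TF].$$
Now write
$$F'-F=\chi\,(g(T')-g(T))+g(T')(\chi'-\chi).$$
After multiplication by $T'-T$, the first term is nonnegative, and on $E$ it is at least $\chi(T'-T)_+^2$. The second term then has absolute value at most $42\kappa$, and it vanishes when $\chi=\chi'=0$. Therefore
$$\mathbb E[\chi\mathbf 1_E(T'-T)_+^2]\le\frac Cn\,\mathbb E[T\mathbf 1\{T\ge t,\ \chi>0\}]+C\kappa\,\mathbb P[\chi>0].\tag{6}$$

**Step 3: a cutoff for small $\mu$.** Put $u=\sigma\sqrt n$. For $B\ge u$, define
$$Z_B=\max\Big\{m,\ \max_{a\in\mathcal A}\big[\min\{S_a,m+u\}-(\mu_a-B)_+\big]\Big\}.$$
This function lies in $[m,m+u]$. It equals $m$ when $T\le m$, and it equals $m+u$ on $E\cap\{\mu\le B\}$.

If $Z_B(\pi)=m$, no swap lowers it. If $Z_B(\pi)>m$, a matrix $a$ that attains it has $\mu_a(\pi)\le B+u\le2B$. Swapping positions $i,j$ then lowers $Z_B$ by at most twice
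$$|a_{i\pi(i)}|+|a_{j\pi(j)}|+|a_{i\pi(j)}|+|a_{j\pi(i)}| .$$
This sum is at most $4$, and its mean over $i,j$ is $2\mu_a/n$. So Fact 1 applies with $v=64B$.

Set $\chi_B=(2(Z_B-m)/u-1)_+$. Then $\chi_B=1$ on $E\cap\{\mu\le B\}$, we may take $\kappa=C/\sqrt n$, and $\chi_B>0$ only if $Z_B>m+u/2$. Fact 1, (3) and (6) now give a constant $c_1>0$ with
$$\mathbb P[\chi_B>0]\le Ce^{-c_1n/B},\qquad \mathbb E[\chi_B\mathbf 1_E(T'-T)_+^2]\le\frac C{\sqrt n}\,e^{-c_1n/B}.\tag{7}$$

**Step 4: summing over scales.** Let $B_j=c_1n/(2^jL)$, and let $j_*$ be the first $j$ with $2^j\ge1+\log n$. We have $B_{j_*}\ge cn^{4/5}/\log n$, while $t\le Cn^{3/5}$ by (3). Hence $B_j\ge\max\{u,C_1(t+2)\}$ for all $j\le j_*$.

Combining (5) with (6) for $\chi=1$ and $\kappa=0$, and then using (3),
$$\mathbb P[E,\ \mu>B_0]\le\frac{CL^2}n\,\mathbb E[T\mathbf 1\{T\ge t\}]\le\frac C{\sqrt n}\,G(t)L^{5/2}.$$
For $j<j_*$, (5) and (7) give
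$$\mathbb P[E,\ B_{j+1}<\mu\le B_j]\le\frac C{\sqrt n}\,4^jL^2e^{-2^jL}.$$
Since $L\ge1$, these terms sum to at most $CL^2e^{-L}/\sqrt n$. Finally, by (7),
$$\mathbb P[E,\ \mu\le B_{j_*}]\le Ce^{-2^{j_*}L}\le Ce^{-L}/n .$$
As $e^{-L}\le G(t)$, the three bounds prove the theorem. □

### Bound Sensitivity of the p-Value

Write $\bar p(D)=\min\{p(D),1/2\}$.

**Theorem 3.** *For a $(\Delta,\sigma)$-regular test and all $D\simeq D'$ with $\bar p(D)>0$,*
$$\bar p(D')\ge\bar p(D)\Big(1-\frac{C\Delta}{\sqrt n}\,L(\bar p(D))^3\Big),$$
*where $C$ depends only on $\sigma$. In particular, $\bar p$ has global sensitivity $O(\Delta/\sqrt n)$.*

*Proof.* We may assume $\Delta\le\sqrt n/4$ and $p(D')<1/2$. Then $\Gamma(D')>0$, because otherwise $p(D')=1$. So (a)–(c) hold at $D'$. Let $G$ and $m$ refer to $T_{D'}$, and put $\tau=\tau(D')$ and $\omega=\Delta(1+\tau/\sqrt n)$.

Property (c) and the sensitivity of the cap give $\tau(D)\ge\tau-\omega$. By (c) again, $T_D(\pi)\ge\tau(D)$ implies $T_{D'}(\pi)\ge\tau-2\omega$. Hence $p(D)\le G(\tau-2\omega)$.

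Let $t=\max\{\tau-2\omega,\ m+\sigma\sqrt n\}$. Property (b) gives $G(t)\ge\bar p(D)$. It also gives $t\le\tau$, because $G(\tau)<1/2$. From $\tau-t\le2\omega$, $\Delta\le\sqrt n/4$ and (3),
$$\tau-t\le4\Delta(1+t/\sqrt n)\le C\Delta\,L(G(t))^{1/2}.$$
Theorem 2 now yields
$$p(D')=G(\tau)\ge G(t)\big(1-C\Delta n^{-1/2}L(G(t))^3\big).$$
The claim follows because $G(t)\ge\bar p(D)$ and $L$ is decreasing. The last statement holds because $pL(p)^3$ is bounded. □

## Private Causal Discovery without Added Noise

Alg. 1 is the ordinary PC algorithm with RCIT, except for the cap in Line 5 and a limit on the number of rejections.

**Algorithm 1: Causal Discovery with Capped Permutation Tests**

**Input:** variables $V$, dataset $D$, level $\alpha$, number of permutations $k$, rejection limit $R$.
**Output:** a partially directed graph $\mathcal G$.

1. Let $\mathcal G$ be the complete graph on $V$.
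2. While the PC schedule has a further test $X\perp\!\!\!\perp Y\mid\mathbf Z$ and fewer than $R$ tests have rejected, do Lines 3–6.
3. Compute the residuals, their median bandwidths and the cap $\Gamma(D)$.
4. Draw fresh secret permutations $\pi_1,\dots,\pi_k$.
5. Set $N=\#\{j:T_D(\pi_j)\ge\min(T_D(\mathrm{id}),\Gamma(D))\}$.
6. If $N<r$, count a rejection. Otherwise remove the edge $X-Y$ and store $\mathbf Z$.
7. Orient $\mathcal G$ from the stored sets by the PC rules and return it.

The next theorem applies to any schedule of tests. A single test is the case $M=R=1$.

**Theorem 4.** *Suppose a procedure runs at most $M$ tests, each $(\Delta,\sigma)$-regular, chosen from the earlier reports and using fresh permutations. Suppose it stops after at most $R$ rejections. Let $0<\delta<1$, $\ell=\log(nkM/\delta)$ and*
$$\epsilon=C\Delta\,\ell^5\sqrt{R\alpha k/n},$$
*where $C$ depends only on $\sigma$. If $k\ge8\ell$ and $\epsilon\le1$, then the sequence of reports is $(\epsilon,\delta)$-differentially private.*

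*Proof.* Fix $D\simeq D'$. Put $\delta_0=e^{-\ell}$ and $\theta=C_2\Delta\ell^4\sqrt{r/n}$, with $C_2$ a large constant. Note that $r\le2\alpha k$. Taking $C$ much larger than $C_2$, the condition $\epsilon\le1$ lets us assume that $n$ is large and $\theta\sqrt R$ is small.

**One test.** We claim that the two laws of a report can each be changed by $O(\delta_0)$ in total variation so that their ratio lies in $[e^{-\theta},e^\theta]$.

If the exact p-value is at least $1/2$, Hoeffding's inequality bounds the rejection probability by $e^{-k/8}\le\delta_0$. So we may replace both exact p-values by their truncations at $1/2$. Call these $p\ge p'$.

If $p\le\delta_0/k$, then $N=0$ with probability at least $1-\delta_0$ on both datasets, and the claim holds. Otherwise Theorem 3 gives $p'\ge(1-\eta)p$, where $\eta=O(\Delta\ell^3/\sqrt n)$ satisfies $\eta\sqrt{r+\ell}\le1/2$. If $kp\ge16(r+\ell)$, a Chernoff bound shows that both reports are $\bot$ with probability at least $1-\delta_0$, and again the claim holds.

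In the remaining case, the log-likelihood ratio of $N$ is
$$(N-kp)\log\frac{p(1-p')}{p'(1-p)}+k\,\mathrm{KL}(p\,\|\,p').$$
The logarithm lies in $[0,3\eta]$, and the Bernoulli divergence is at most $4\eta^2p$. The two means of $N$ differ by at most $\eta kp=O(\sqrt{r+\ell})$. So by Bernstein's inequality, an event of the form $|N-kp|\le O(\sqrt{(r+\ell)\ell})$ has probability at least $1-\delta_0$ under both laws. After conditioning on it, the log-likelihood ratio has absolute value
$$O\big(\eta\sqrt{(r+\ell)\ell}+\eta^2(r+\ell)+\delta_0\big)\le\theta .$$
The report is a function of $N$, so the claim follows.

**Many tests.** Make these changes after every possible history. Each law of the whole sequence moves by $O(M\delta_0)\le\delta/8$ in total variation.

Let $P,Q$ be the modified laws of the next report, and let $\beta=1-P(\bot)$. Put $A=Q/P-1$, so that $\mathbb E_PA=0$ and $|A|\le2\theta$. These two facts give $P(\bot)|A(\bot)|\le2\theta\beta$, and hence $\mathbb E_PA^2\le8\theta^2\beta$.

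Let $\nu=c_2/(\theta\sqrt R)$ for a small absolute constant $c_2$. Then $1\le\nu\le1/\theta$, and Taylor's theorem gives
$$\mathbb E_P(P/Q)^\nu=\mathbb E_P(1+A)^{-\nu}\le1+O(\nu^2\theta^2\beta)=1+O(c_2^2\beta/R).$$
Since $(P/Q)^\nu\ge1/e$, it follows that
$$\mathbb E_P\big[(P/Q)^\nu e^{-\mathbf 1\{\text{reject}\}/R}\big]\le1+O(c_2^2\beta/R)-(1-e^{-1/R})\beta/e\le1 .$$
The product of these factors over the run is therefore a supermartingale. There are at most $R$ rejections, so the total log-likelihood ratio $\Lambda$ satisfies $\mathbb Ee^{\nu\Lambda}\le e$. Hence $\mathbb P[\Lambda>\epsilon]\le e^{1-\nu\epsilon}\le\delta/2$.

The modified laws thus satisfy the privacy inequality with parameters $(\epsilon,\delta/2)$. Undoing the changes adds at most $(1+e)\delta/8<\delta/2$. □

In Alg. 1 each accepted test removes an edge, so we may take $M=R+|V|^2$. Theorems 1 and 4 give the main result.

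**Corollary 1.** *Let $\ell=\log(nk(R+|V|^2)/\delta)$ and $\epsilon=C\ell^7\sqrt{R\alpha k/n}$, with $C$ an absolute constant. If $k\ge8\ell$ and $\epsilon\le1$, then Alg. 1 is $(\epsilon,\delta)$-differentially private. This remains true if it also releases the reported p-values of all rejections.*

Accepted tests enter only through the logarithm. A multiple-testing correction is also cheap: with $k\approx1/\alpha$, the loss is $\tilde O(\sqrt{R/n})$.

The result is not specific to HSIC. For any class $\mathcal F$ of functions bounded by $1$ in absolute value, consider
$$T_D(\pi)=\frac14\sup_{f\in\mathcal F}\Big|\sum_if(X_i,Y_{\pi(i)})-\frac1n\sum_{i,j}f(X_i,Y_j)\Big| .$$
When $Y$ is a group label, this includes the maximum mean discrepancy and Kolmogorov-Smirnov tests. Let $q_1(D)$ and $q_2(D)$ be the lower quartile and the median of $T_D(\pi)$.

**Corollary 2.** *For every $\mathcal F$ and $0<\sigma\le1$, this test with the cap*
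$$\Gamma(D)=(\log n)\min\{q_2-q_1-\sigma\sqrt n,\ \ \sqrt n/\sigma-q_1\}$$
*is $(4\log n,\sigma)$-regular, so Theorem 4 applies to it.*

*Proof.* Double centering the matrices $\pm f(X_i,Y_j)/4$ gives (a). Replacing a record changes every $T_D(\pi)$ by at most $2$, and hence each quantile by at most $2$. This gives (c) and the sensitivity of the cap. If $\Gamma(D)>0$, then (b) holds with $m=q_1$. □

Unlike the cap for RCIT, this general cap may be expensive to compute.

## Performance Evaluation

Our evaluation is theoretical. We compare the output with that of the ordinary algorithm, and then show that the privacy analysis is tight.

### Agreement with the Ordinary Algorithm

Run a regular test and its ordinary version on the same permutations. They agree unless some $T_D(\pi_j)\ge\Gamma(D)$. For $\Gamma(D)>0$, Fact 1 therefore gives
$$\mathbb P[\text{the reports differ}]\le Ck\,e^{-c\,\Gamma(D)^2/n}.\tag{8}$$
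So the cap is almost never active once it is of order $\sqrt n\log n$. Neighbors have nearly the same cap. At such a dataset, even the *ordinary* test therefore satisfies the privacy inequality against every neighbor, with $\delta$ increased by $Cke^{-c\log^2n}$. In Corollary 2 this happens whenever $q_2-q_1\ge2\sigma\sqrt n$ and $q_1\le\sqrt n/(2\sigma)$.

For RCIT, let $U$ be the residual of a variable under the population KRR solution, and let $U'$ be an independent copy. Call $U$ *$a$-spread* if $|U-U'|$ has density at least $a$ on $[h_*-a,h_*+a]$, where $h_*$ is its median.

**Theorem 5.** *Let the records be i.i.d. Suppose the schedule draws its tests from a fixed family $\mathcal T$ whose population residuals are all $a$-spread. For large $n$, with probability at least $1-k|\mathcal T|e^{-c\log^2n}$, every test in Alg. 1 agrees with its ordinary version. Here $c$ and the lower bound on $n$ depend only on $a$ and $\lambda$. On this event, Alg. 1 returns exactly the graph of the ordinary algorithm, provided the latter makes fewer than $R$ rejections.*

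*Proof.* Fix one residual and put $\zeta=a\xi/4$. By strong convexity, the distance between the empirical and population KRR solutions is at most $1/\lambda$ times the norm of the empirical gradient at the population solution. That gradient is an average of bounded i.i.d. vectors with mean zero. By the bounded differences inequality, $\max_i|u_i-U_i|\le\zeta/8$ except with probability $e^{-c\log^2n}$.

By the inequality for U-statistics in (Hoeffding 1963), with a failure probability of the same form, at most a fraction $1/2-a\zeta/4$ of the distances $|U_i-U_j|$ lie below $h_*-\zeta/2$. The same holds for those above $h_*+\zeta/2$.

Consequently $I_s\subseteq[h_*-\zeta,h_*+\zeta]$ for $s=\lfloor c\sqrt n\log n\rfloor$ with $c$ small. Since $h_*\ge a$, this interval satisfies (2) for large $n$. Apply (8) and a union bound over $\mathcal T$. □

### Tightness

The cap cannot simply be dropped. Let $Y_i=\pm1$ and $X_i=g_i+Y_i/n$, with groups $g_i\in\{0,1\}$ and the signs balanced up to one in each group. Choose the group sizes so that at least $j_0$ pairs lie within groups, but fewer do after one record changes group. Both sizes are then $n/2+O(\sqrt n)$.

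Before the change, the bandwidth of $X$ is $2/n$. The observed score is of order $n$, and the ordinary p-value is exponentially small. After the change, the bandwidth is about $1$ and the observed score is $O(1)$. By (b), the p-value is now at least $1/2$. Thus one record reverses the ordinary test.

The rate in Theorem 4 is also unavoidable, whatever score is used. For a dataset of pairs $(X_i,Y_i)$, let $D^\pi$ be the dataset with its second column permuted.

**Theorem 6.** *Fix $\alpha$ and let $k\ge8$. Suppose a permutation test satisfies, for some $D$,*
$$\mathbb P[p(D^\pi)\ge1/2]\ge1/2,\qquad\mathbb P[p(D^\pi)\le\alpha/4]\ge\alpha/8 .$$
*Then $\bar p$ has global sensitivity at least $c/\sqrt n$. If the reports of $R$ independent runs are $(\epsilon,\delta)$-differentially private, then*
$$\epsilon+\delta\ge c\min\{1,\sqrt{Rk/n}\}.$$
*If only the decisions are released, then $\epsilon+\delta\ge c\min\{1,\sqrt{R/n}\}$. The constant $c$ depends only on $\alpha$.*

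The first hypothesis holds for every valid permutation p-value. The second says that the test is not too conservative. For RCIT with $\mathbf Z=\emptyset$, it holds for large $n$ on the typical datasets of Theorem 5, because Theorem 2 rules out large atoms. Repeated runs arise in Alg. 1 when columns are duplicated.

*Proof.* Apply Fact 1 to the Hamming distance from $\{\pi:p(D^\pi)\ge1/2\}$. It shows that some dataset with $p\le\alpha/4$ differs in at most $C\sqrt n$ records from one with $p\ge1/2$. Join them by single replacements.

Clip $p$ to $[\alpha/4,\alpha/2]$ along this path. Some step $D_1\simeq D_2$ raises the clipped value by at least $c/\sqrt n$. So there are $q<q'$ in this interval with
$$p(D_1)\le q,\qquad p(D_2)\ge q',\qquad q'-q\ge c/\sqrt n .$$
This proves the sensitivity bound.

Decrease $q'$ so that $q'-q=c\min\{n^{-1/2},k^{-1/2}\}$, and put $j=\lfloor kq\rfloor$. Since $j<r$, the event $N\le j$ can be read from the report. By Stirling's formula, for $x\in[q,q']$,
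$$-\frac{d}{dx}\mathbb P[\mathrm{Bin}(k,x)\le j]=k\,\mathbb P[\mathrm{Bin}(k-1,x)=j]\ge c\sqrt k .$$
Hence the probabilities of this event under $D_1$ and $D_2$ differ by some $\gamma\ge c\min\{1,\sqrt{k/n}\}$. The numbers of its occurrences in $R$ runs are binomial, and their laws are at total variation distance at least $c\min\{1,\gamma\sqrt R\}$. This proves the second claim.

For the decisions, the rejection probability is at least $1/2$ at the start of the path, by Markov's inequality. It is at most $e^{-k/8}\le1/e$ at the end. Some step changes it by at least $c/\sqrt n$, and the same binomial comparison applies. □

## Conclusion & Future Work

The random permutations that calibrate a nonlinear independence test also act as a privacy mechanism. With one deterministic cap, RCIT-based causal discovery is private on all datasets and returns the ordinary graph on typical ones. At a fixed level, its privacy loss is of order $\sqrt{Rk/n}$ up to logarithms, so the number of permutations is itself a privacy parameter.

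The result has limits. The permutations must stay secret, so publishing the random seed voids the guarantee. Privacy is approximate rather than pure, and below the rate of Theorem 6 the permutations no longer suffice. Agreement with ordinary RCIT does not improve that test's validity as a CI test. Finally, our constants and logarithmic factors are too large to certify small samples. Explicit constants, and analogues of Theorem 2 for the bootstrap and for stratified permutations, are natural next steps.
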